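# Worst-case mean-square performance of multitask diffusion adaptation over asynchronous networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mean-square behavior of multitask diffusion LMS over asynchronous networks has been described through small step-size approximations. In this work, we obtain its worst-case step-size limit and steady-state error in closed form. The regressors satisfy $R=\mathbb E\{xx^\top\}\preceq\lambda I$ and $\mathbb E\{\|x\|^2xx^\top\}\preceq\kappa R$, and their covariances need not commute. Link failures, idle periods and delays may be arbitrarily correlated, provided that they do not depend on the data. For regularization strength $\eta$ and step-sizes at most $\theta$, let $\delta=2-\theta\kappa-\theta^2\eta\lambda/(1-\theta\eta)$, and let $\theta^\star$ be its first positive zero. For temporally independent regressors, we consider the steady-state excess mean-square error caused by noise of variance $\sigma^2$. Its supremum over all networks and filter lengths is $\theta\kappa\sigma^2/\delta$ if $\theta<\theta^\star$, and is infinite otherwise. We also consider dependent regressors that satisfy the moment bounds conditionally on the past, with uniformly positive-definite conditional covariances. In this class, every network is mean-square stable if $\theta<\theta^\star$, and for each $\theta>\theta^\star$ some network of two-tap filters diverges.**

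## I. Introduction

Diffusion strategies allow a network of agents to learn from streaming data through local exchanges [1]. In a single-task network, all agents estimate the same vector. In a clustered multitask network, each cluster has its own vector, and the multitask diffusion LMS algorithm of [2] couples adjacent clusters through a quadratic regularizer of strength $\eta$.

Nassif, Richard, Ferrari and Sayed [3], [4] analyzed this algorithm under the asynchronous model of [5]. They proved convergence in the mean when the common expected step-size is below $2/(\lambda+2\eta)$, where $\lambda$ bounds the regression covariances. Their mean-square results assume independent regressors and sufficiently small step-sizes, and neglect higher-order terms.

Related analyses differ in what they approximate or restrict. The single-task conditions of [5], [6] are rigorous and cover general costs, but they shrink to zero with the smallest Hessian eigenvalue. Small step-sizes are also used for graph-regularized learning in [7], [8], for constant delays in [9], and for the variance expansion of decentralized stochastic gradient descent in [10]. The delay-free conditions of [11] concern exact gradients. The closest result to our steady-state bound is for a single filter: under our fourth-moment condition, [12, Lemma 5] bounds the stationary error covariance by $\theta\sigma^2(1-\theta\kappa)^{-1}I$ for step-sizes $\theta<1/\kappa$. Finally, the regularizer acts like a consensus step, and such steps can destabilize individually stable agents [13].

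In this work, we remove the small step-size approximation and allow correlated failures and delays. The governing quantity is

$$\theta^\star=\frac{4}{\kappa+2\eta+\sqrt{(\kappa-2\eta)^2+8\eta\lambda}}. \tag{1}$$

Theorems 1 and 2 show that $\theta^\star$ is the exact worst-case stability limit for dependent, uniformly exciting regressors with conditional moment bounds $(\lambda,\kappa)$. Theorem 3 treats temporally independent regressors. It gives the exact worst-case error caused by noise, over all networks and filter lengths, which is finite if and only if $\theta<\theta^\star$. A particular network may do better than these worst cases. The upper bounds use the maximum-norm reasoning of asynchronous computation [14], applied to second moments as in [6]. The lower bound in Theorem 3 uses the classical approximation of rotations by products of projections [15, Ch. V].

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\preceq$ the positive semi-definite order, and $\mathrm{tr}(\cdot)$ the trace. A rotation of a plane acts as the identity on its orthogonal complement.

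## II. Asynchronous Multitask Diffusion Adaptation

Consider $N$ nodes partitioned into clusters. Node $k$ observes a regressor $x_k(i)\in\mathbb R^L$ and

$$d_k(i)=x_k^\top(i)w_k^\star+z_k(i),$$

where $w_k^\star$ is constant within each cluster. Starting from deterministic estimates, the nodes run

$$\begin{aligned}
\psi_k(i+1)&=w_k(i)+\mu_k(i)\big[d_k(i)-x_k^\top(i)w_k(i)\big]x_k(i)\\
&\quad+\eta\mu_k(i)\sum_\ell\rho_{k\ell}(i)\big[w_\ell(i-\tau_{k\ell}(i))-w_k(i)\big],\\
w_k(i+1)&=\sum_\ell a_{\ell k}(i)\,\psi_\ell(i+1-\tau_{k\ell}(i)).
\end{aligned} \tag{2}$$

Here $\eta\ge0$, and both families of weights are nonnegative and sum to one over $\ell$. The weight $a_{\ell k}(i)$ vanishes unless $\ell$ is in the cluster of $k$. The weight $\rho_{k\ell}(i)$ vanishes unless $\ell=k$ or $\ell$ is in another cluster. The delays satisfy $0\le\tau_{k\ell}(i)\le i$ and $\tau_{kk}(i)=0$. With zero delays, (2) is the algorithm of [3]. We denote by $\Delta$ a bound on $\|w_k^\star-w_\ell^\star\|$ over linked nodes.

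Let $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ be a filtration such that $\mu_k(i)$, $x_k(i)$ and $z_k(i)$ are $\mathcal H_{i+1}$-measurable. Write $\mathbb E_i$ for expectation given $\mathcal H_i$.

*Assumption 1: (Asynchronous events)* All weights and delays are $\mathcal H_0$-measurable. Given $\mathcal H_i$, the bounded step-size $\mu_k(i)\ge0$ is independent of $(x_k(i),z_k(i))$. Its conditional mean $\bar\mu_k(i)=\mathbb E_i\,\mu_k(i)$ is $\mathcal H_0$-measurable, and $\mathbb E_i\,\mu_k^2(i)\le\theta\bar\mu_k(i)$ for a constant $\theta>0$. ■

This covers two situations:

1) The step-sizes, weights and delays form any process independent of the data, with $\mu_k(i)\le\mu_{\max}$. We include this process in $\mathcal H_0$ and take $\theta=\mu_{\max}$.
2) The step-sizes are i.i.d. over time and independent of everything else. We include only the weights and delays in $\mathcal H_0$ and take $\theta=\max_k\mathbb E\mu_k^2/\mathbb E\mu_k$, a ratio that also appears in [5].

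*Assumption 2: (Moment bounds)* There are constants $0\le\lambda_0\le\lambda\le\kappa$, with $\lambda>0$, such that $R_k(i)=\mathbb E_i\{x_k(i)x_k^\top(i)\}$ satisfies

$$\lambda_0I\preceq R_k(i)\preceq\lambda I,\qquad \mathbb E_i\{\|x_k(i)\|^2x_k(i)x_k^\top(i)\}\preceq\kappa R_k(i). \tag{3}$$

Given $\mathcal H_i$ and $x_k(i)$, the noise $z_k(i)$ has zero mean and variance at most $\sigma^2$. ■

Since $(\mathrm{tr}R)^2\le\mathbb E_i\|x\|^4\le\kappa\,\mathrm{tr}R$, the fourth-moment bound gives $\mathrm{tr}R\le\kappa$. Thus $\lambda\le\kappa$ is no restriction. For a zero-mean Gaussian regressor, $\mathbb E\{\|x\|^2xx^\top\}=2R^2+\mathrm{tr}(R)R$, so the bound reads $\mathrm{tr}R+2\|R\|\le\kappa$.

The next assumption is used only where indicated.

*Assumption 3: (Temporally independent regressors)* Each $x_k(i)$ is independent of $\mathcal H_i$. ■

## III. Stochastic Performance Analysis

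Let $\widetilde w_k(i)=w_k^\star-w_k(i)$ and $\widetilde\psi_k(i)=w_k^\star-\psi_k(i)$. Set

$$g=\theta\eta,\qquad h=1-g,\qquad \delta=2-\theta\kappa-\theta\lambda g/h,$$

where $\delta$ is used only when $g<1$. In that range, $\delta$ decreases with $\theta$, and $h\delta=2-\theta(\kappa+2\eta)+\theta^2\eta(\kappa-\lambda)$. Hence $\theta<\theta^\star$ if and only if $g<1$ and $\delta>0$.

Fix $k$ and $i$, drop these indices, and write

$$w=\widetilde w_k(i),\qquad v=\sum_\ell\rho_{k\ell}\,\widetilde w_\ell(i-\tau_{k\ell}),\qquad o=\sum_\ell\rho_{k\ell}(w_k^\star-w_\ell^\star).$$

Then $\|o\|\le\Delta$, and the adaptation step becomes

$$\widetilde\psi=w-\mu s,\qquad s=xx^\top w+xz+\eta(w-v-o). \tag{4}$$

The same step with step-size $\theta$ would produce

$$f=w-\theta s=Bw+gv+go-\theta xz,\qquad B=hI-\theta xx^\top. \tag{5}$$

We put $\bar B=hI-\theta R$. The combination step takes convex combinations of the $\widetilde\psi_\ell$ with $\mathcal H_0$-measurable weights and delays.

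### A. Mean behavior analysis

The mean condition of [3] extends routinely to our model. Suppose that $\bar\mu_k(i)\le\bar\theta<2/(\lambda+2\eta)$, and let $\epsilon=\min\{\lambda_0,\,2/\bar\theta-\lambda-2\eta\}$. Then

$$\|(1-\bar\mu\eta)I-\bar\mu R\|+\bar\mu\eta\le1-\bar\mu\epsilon.$$

Under Assumption 3, (4) therefore gives

$$\|\mathbb E_0\widetilde\psi\|\le(1-\bar\mu\epsilon)\max\{\|\mathbb E_0w\|,\|\mathbb E_0v\|\}+\bar\mu\eta\Delta.$$

Induction yields the following result.

*Lemma 1: (Mean stability)* Under Assumptions 1–3, with $\lambda_0>0$ and $\bar\theta$ as above, $\|\mathbb E\widetilde w_k(i)\|\le\max\{\max_\ell\|\widetilde w_\ell(0)\|,\ \eta\Delta/\epsilon\}$ for all $k$ and $i$. ■

### B. Mean-square behavior analysis

Let $q_k(i)=\bar\mu_k(i)/\theta$. It lies in $[0,1]$ because $\bar\mu^2\le\mathbb E_i\mu^2\le\theta\bar\mu$. Expanding (4) and (5) gives

$$\mathbb E_i\{\widetilde\psi\widetilde\psi^\top\}\preceq(1-q_k(i))\,ww^\top+q_k(i)\,\mathbb E_i\{ff^\top\}, \tag{6}$$

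since the two sides differ by $(\theta\bar\mu-\mathbb E_i\mu^2)\,\mathbb E_i\{ss^\top\}$. It thus suffices to study $f$. For $p\in[0,1]$, define

$$\begin{aligned}
r_p&=(1-p)\lambda_0+p\lambda,\\
\alpha_p&=h^2-\theta(2h-\theta\kappa)r_p,\\
b_p&=(1-p)(h-\theta\lambda_0)^2+p(h-\theta\lambda)^2,\\
\Gamma(p)&=\alpha_p+2g\sqrt{b_p}+g^2,\qquad \gamma=\max_{0\le p\le1}\Gamma(p).
\end{aligned}$$

Note that $\alpha_p\ge(h-\theta r_p)^2\ge0$.

*Lemma 2: (One-step gain)* Let Assumption 2 hold.

(a) If $w$ and $v$ are $\mathcal H_i$-measurable, with $\mathbb E_0\|w\|^2\le\zeta$ and $\mathbb E_0\|v\|^2\le\zeta$, then $\mathbb E_0\|Bw+gv\|^2\le\gamma\zeta$.

(b) If $g<1$, then $\Gamma(p)\le1-\theta\delta r_p$.

(c) If $g<1$ and $\lambda_0=0$, then $\Gamma(p)=1-\theta\delta\lambda p+O(p^2)$ as $p\to0$.

*Proof:* (a) Let $m=\mathbb E_0\|w\|^2$, and choose $p$ such that $\mathbb E_0\{w^\top Rw\}=mr_p$. By (3), $\mathbb E_iB^2\preceq h^2I-\theta(2h-\theta\kappa)R$. The convex function $r\mapsto(h-\theta r)^2$ lies below its chord on $[\lambda_0,\lambda]$. Applying this to the eigenvalues of $R$, we obtain

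$$\mathbb E_0\|Bw\|^2\le m\alpha_p,\qquad \mathbb E_0\|\bar Bw\|^2\le mb_p. \tag{7}$$

By the Cauchy–Schwarz inequality, $\mathbb E_0\{v^\top Bw\}=\mathbb E_0\{v^\top\bar Bw\}\le\zeta\sqrt{b_p}$. Expanding the square proves (a).

(b) Use $2\sqrt{b_p}\le h+b_p/h$, the bound $b_p\le h^2-\theta(2h-\theta\lambda)r_p$, and $g+h=1$.

(c) We have $\Gamma(0)=(h+g)^2=1$, and

$$\Gamma'(0)=-\theta\lambda(2h-\theta\kappa)-(g/h)\theta\lambda(2h-\theta\lambda)=-\theta\lambda\delta.\qquad■$$

When $\gamma<1$, we set

$$\beta=1-\sqrt\gamma,\qquad \zeta^\star=\frac{g^2\Delta^2}{\beta^2}+\frac{\theta^2\kappa\sigma^2}{\beta},\qquad \zeta_0=\max_k\|\widetilde w_k(0)\|^2.$$

If $\lambda_0>0$ and $\theta<\theta^\star$, Lemma 2(b) gives $\gamma\le1-\theta\delta\lambda_0$. Then $\beta\ge\theta\delta\lambda_0/2$, and

$$\zeta^\star\le\Big(\frac{2\eta\Delta}{\delta\lambda_0}\Big)^2+\frac{2\theta\kappa\sigma^2}{\delta\lambda_0}.$$

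*Theorem 1: (Mean-square stability and transient behavior)* Let Assumptions 1 and 2 hold with $\gamma<1$, which is the case if $\lambda_0>0$ and $\theta<\theta^\star$.

(a) For all $k$ and $i$, $\mathbb E\|\widetilde w_k(i)\|^2\le\max\{\zeta_0,\zeta^\star\}$.

(b) If all $q_k(i)\ge q>0$ and all delays are at most $D$, then

$$\mathbb E\|\widetilde w_k(i)\|^2\le\zeta^\star+(1-q\beta)^{\lceil i/(2D+1)\rceil}\zeta_0.$$

(c) We have $\limsup_i\mathbb E\|\widetilde w_k(i)\|^2\le\zeta^\star$ in each of the following cases:

1) All $q_k(i)\ge q>0$, and $i-\tau_{k\ell}(i)\to\infty$ almost surely.
2) The delays are at most $D$, and the process $(q_k(i),a_{kk}(i))_{k\le N}$ is stationary and ergodic, with $\mathbb Eq_k(i)>0$ and $a_{kk}(i)>0$ almost surely.

*Proof:* Let $m_k(i)=\mathbb E_0\|\widetilde w_k(i)\|^2$. Suppose that $\zeta\ge\zeta^\star$ bounds this quantity for every estimate used in the adaptation step at $(k,i)$. The noise term in (5) is orthogonal to the other terms. Lemma 2(a), the triangle inequality and convexity give

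$$\begin{aligned}
\mathbb E_0\|f\|^2&\le(\sqrt{\gamma\zeta}+g\Delta)^2+\theta^2\kappa\sigma^2\\
&\le\sqrt\gamma\,\zeta+g^2\Delta^2/\beta+\theta^2\kappa\sigma^2=\zeta-\beta(\zeta-\zeta^\star).
\end{aligned}$$

By (6),

$$\mathbb E_0\|\widetilde\psi_k(i+1)\|^2\le(1-q_k(i))\,m_k(i)+q_k(i)\big[\zeta-\beta(\zeta-\zeta^\star)\big]. \tag{8}$$

Moreover, $m_k(i+1)$ is at most the $a_{\ell k}(i)$-weighted average of the second moments of the vectors being combined. Part (a) follows by induction, and it also holds for $m_k(i)$.

With delays at most $D$, the vector $\widetilde w_k(i+1)$ is computed from estimates at times in $[i-2D,i]$. In (b), the largest excess over $\zeta^\star$ in this window is therefore multiplied by at most $1-q\beta$. Induction proves (b).

For (c), part (a) and the reverse Fatou lemma show that it suffices to prove $\bar m\le\zeta^\star$ almost surely, where $\bar m=\limsup_i\max_km_k(i)$.

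In case 1), any $\zeta>\max\{\bar m,\zeta^\star\}$ is eventually admissible in (8). Hence $\bar m\le\zeta-q\beta(\zeta-\zeta^\star)$, and letting $\zeta$ decrease gives the claim.

In case 2), let $\zeta(i)$ be the maximum of $\zeta^\star$ and all $m_k(j)$ with $i-2D\le j\le i$. This sequence is nonincreasing. Fix $i$, and put $b=\beta(\zeta(i)-\zeta^\star)$ and $\phi_k(j)=\zeta(i)-m_k(j)\ge0$ for $j\ge i$. By (8),

$$\phi_k(j+1)\ge a_{kk}(j)\big[(1-q_k(j))\phi_k(j)+q_k(j)b\big].$$

The bracket is at least $q_k(j)b$ and at least $\min\{\phi_k(j),b\}$.

Call $i$ *good* if every node has $q_k(j)\ge q$ for some $j\in[i,i+T)$, and $a_{kk}(j)\ge a$ throughout $[i,i+T+2D)$. If $i$ is good, then $\phi_k(j)\ge qa^{T+2D}b$ for $i+T\le j\le i+T+2D$, so

$$\zeta(i+T+2D)-\zeta^\star\le(1-qa^{T+2D}\beta)(\zeta(i)-\zeta^\star).$$

By ergodicity, every node is eventually active almost surely. Thus some constants $T$, $q>0$ and $a>0$ give good times a positive probability. Good times then occur infinitely often, and $\zeta(i)\to\zeta^\star$. ■

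For synchronous updates with $\sigma=\Delta=0$, Lemma 2(a) shows that $\max_k\mathbb E\|\widetilde w_k(i)\|^2$ is multiplied by at most $\gamma$ per iteration. The next result shows that this factor and the limit $\theta^\star$ are sharp.

*Theorem 2: (Exact step-size limit)* Let $\lambda_0+\lambda\le\kappa$ and $0<\gamma'<\gamma$. There is a synchronous ring with $L=2$, step-size $\theta$, $\sigma=\Delta=0$, and regressors satisfying Assumption 2, for which $\zeta_0=1$ and $\mathbb E\|\widetilde w_k(i)\|^2\ge(\gamma')^i$.

Consequently, for any $\lambda\le\kappa$ and any $\theta>\theta^\star$, some network satisfying Assumptions 1 and 2 with some $\lambda_0>0$ diverges exponentially in the mean-square sense.

*Proof:* Let $u_1,u_2$ be the canonical basis. Let $\xi(i)$ be i.i.d. and symmetric, equal to $\pm\sqrt\kappa\,u_1$ with probability $\lambda/\kappa$, to $\pm\sqrt\kappa\,u_2$ with probability $\lambda_0/\kappa$, and to zero otherwise. This law and its rotations satisfy (3).

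Take $p$ with $\Gamma(p)=\gamma$, and set $y=\sqrt p\,u_1+\sqrt{1-p}\,u_2$ and $B=hI-\theta\xi\xi^\top$. Then $\mathbb E\|By\|^2=\alpha_p$ and $\|\bar By\|^2=b_p$. Thus $\mathbb E\|By+gUy\|^2=\gamma$ for a rotation $U$ that aligns $y$ with $\bar By$. By continuity, we can choose a rotation with $U^N=I$ for some $N\ge2$ and $\mathbb E\|By+gUy\|^2\ge\gamma'$.

Use $N$ singleton clusters with $\rho_{k,k+1}=1$, indices being taken modulo $N$, and let $\widetilde w_k(0)=U^ky$. Set $x_k(i)=O_k(i)\xi(i)$, where $O_k(i)$ is the rotation carrying $y$ to the direction of $\widetilde w_k(i)$, or the identity if this vector is zero. Since $O_k(i)$ depends only on the past, Assumption 2 holds.

Suppose that $\widetilde w_{k+1}(i)=U\widetilde w_k(i)$ for all $k$. Planar rotations commute, so

$$\widetilde w_k(i+1)=\|\widetilde w_k(i)\|\,O_k(i)\big[(hI-\theta\xi(i)\xi^\top(i))y+gUy\big].$$

The relation between neighbors therefore persists, and each step multiplies the second moment by at least $\gamma'$.

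Now let $\theta>\theta^\star$, and first take $\lambda_0=0$. If $g<1$, then $\delta<0$, and Lemma 2(c) gives $\gamma>1$. If $g\ge1$, then $\Gamma(1)\ge(|h-\theta\lambda|+g)^2>1$. By continuity, $\gamma>1$ persists when $(\lambda_0,\lambda)$ is replaced by $(\varepsilon,\lambda-\varepsilon)$ for small $\varepsilon>0$. The first part applies to this pair. ■

### C. Steady-state behavior analysis

The ring above uses dependent regressors. We now show that $\theta^\star$ is also critical under the independence assumptions of [3].

Let $e_k(i)$ be the part of $\widetilde w_k(i)$ caused by the noise, namely, the solution of the error recursion with zero initial error and $o=0$. When the tasks coincide and Theorem 1(c) applies, the remaining part tends to zero in mean square. Define the covariance and the excess mean-square error of $e_k(i)$ by

$$C_k(i)=\mathbb E\{e_k(i)e_k^\top(i)\},\qquad \mathrm{EMSE}_k(i)=\mathbb E\,|x_k^\top(i)e_k(i)|^2.$$

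Call a zero-mean law *admissible* if it satisfies (3) with $\lambda_0=0$. Call a network *standard* if it has the following properties:

- It has step-size $\theta$ at every node, no delays, and equal tasks.
- Its weights are constant, and positive on the edges of a connected undirected graph, with $a_{kk}>0$.
- Its regressors are i.i.d. over time and independent over space, with admissible laws and positive-definite covariances.
- Its noises are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the regressors.

Standard networks satisfy the modeling assumptions of [3].

*Theorem 3: (Worst-case steady-state performance)* Let $\sigma>0$.

(a) Under Assumptions 1–3, with $\lambda_0=0$ allowed, if $\theta<\theta^\star$ then for all $k$ and $i$,

$$\|C_k(i)\|\le\frac{\theta\sigma^2}{\delta},\qquad \mathrm{EMSE}_k(i)\le\frac{\theta\kappa\sigma^2}{\delta}. \tag{9}$$

(b) Consider the suprema of $\lim_i\|C_k(i)\|$ and $\lim_i\mathrm{EMSE}_k(i)$ over all nodes of all standard networks, with $N$ and $L$ arbitrary. If $\theta<\theta^\star$, they equal the bounds in (9). If $\theta\ge\theta^\star$, they are infinite.

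(c) If $\kappa\ge3\lambda$, the first supremum is unchanged when all regressors are required to be Gaussian.

We prepare the lower bounds in two steps.

*Reduction to a finite horizon.* Call a network *degenerate* if it is standard except that the positivity and connectivity requirements are dropped and some noises are zero. In a standard or degenerate network, the second-moment matrix of the stacked errors obeys

$$X(i+1)=\Phi(X(i))+S.$$

Here $\Phi$ is linear and order-preserving, and $S\succeq0$ increases with the noise variances. Starting from $X(0)=0$, the sequence $X(i)$ is nondecreasing. The limits in (b) therefore exist in $[0,\infty]$ and dominate the values at any finite time.

A degenerate network can be made standard as follows. Raise all noise variances to $\sigma^2$, which can only increase $X(i)$. Mix its weights with a small proportion of the uniform weights of the complete graph, respecting the clusters. Mix each regressor law with a small proportion of an admissible law $\mathcal N(0,\varepsilon I)$. The result is admissible because (3) is linear in the law. For Gaussian regressors, mix the covariances instead, which is allowed because the set $\{\|R\|\le\lambda,\ \mathrm{tr}R+2\|R\|\le\kappa\}$ is convex.

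Both $\Phi$ and $S$ are continuous in the mixing proportion. It thus suffices to approach the claimed suprema with degenerate networks at finite times.

*Networks that execute programs.* Consider finitely many *registers* with values in $\mathbb R^L$. An *instruction* updates one register $w$ by

$$w\leftarrow(I-\theta xx^\top)w-\theta xz\qquad\text{or}\qquad w\leftarrow Bw+gv-\theta xz. \tag{10}$$

Here $v$ is another register, $x$ is a fresh admissible regressor, and $z$ is either zero or a fresh $\mathcal N(0,\sigma^2)$ variable.

A program of $T$ instructions is executed by a degenerate network with one cluster per register $j$ and nodes $(j,t)$, $0\le t\le T$. Node $(j,t+1)$ puts combination weight one on node $(j,t)$, and node $(j,0)$ puts it on itself. If instruction $t+1$ updates register $j$, node $(j,t)$ receives the corresponding data laws. It puts regularization weight one on itself or on the node of layer $t$ that holds $v$, according to the form of the instruction. All other nodes have $x=0$ and $\rho_{kk}=1$. By (5), the error at node $(j,t)$ at time $t$ is the content of register $j$ after $t$ instructions.

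A noise-free program multiplies the stacked registers by a random matrix. Call a deterministic linear map *available* if it is a mean-square limit of such matrices. Products of independent, mean-square convergent random matrices converge in mean square. Hence available maps are closed under products and limits. They may also be inserted into programs, whose outputs are then mean-square limits of the outputs of true programs.

*Lemma 3: (Copies and rotations)* Let $0<g<1$, and let $n$ be a unit vector. The copy $w\leftarrow v$ is available. So is $w\leftarrow U(I-nn^\top)w$, for any rotation $U$ of a plane that contains $n$ or is orthogonal to $n$.

*Proof:* Repeating $w\leftarrow hw+gv$ gives the copy.

Next, repeat the first instruction in (10) with $z=0$ and $x\sim\mathcal N(0,\varepsilon nn^\top)$, for small $\varepsilon$. Each repetition multiplies the second moment of $n^\top w$ by $1-2\theta\varepsilon+3\theta^2\varepsilon^2<1$ and leaves the other components unchanged. Thus $I-nn^\top$ is available.

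Let $U$ rotate a plane containing $n$ by the angle $\varphi$. Let $n_j$ be $n$ rotated by $j\varphi/m$, and apply $I-n_jn_j^\top$ for $j=0,\dots,m$. The product annihilates $n$ and fixes the complement of the plane. It maps a unit vector $n'\perp n$ of the plane to $\cos^m(\varphi/m)\,Un'$. It therefore tends to $U(I-nn^\top)$.

Finally, let $U$ rotate a plane orthogonal to $n$, with orthonormal basis $a,b$. Apply the previous case three times, with the annihilated direction moving from $n$ to $a$, then from $a$ to $Ua$ by $U$, and then from $Ua$ to $n$. The first and last moves are quarter turns. The successive images are

$$a\mapsto-n\mapsto-n\mapsto Ua,\qquad b\mapsto b\mapsto Ub\mapsto Ub.$$

The vector $n$ is annihilated, and vectors orthogonal to $n,a,b$ are fixed. ■

*Proof of Theorem 3:* (a) Let $c=\theta\sigma^2/\delta$. Suppose that all the errors $e_\ell(j)$, $j\le i$, have second-moment matrices at most $cI$ given $\mathcal H_0$. By convexity, so does $v$. Take a unit vector $y$, and choose $p$ with $y^\top Ry=r_p$. By (5) with $o=0$,

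$$y^\top f=(By)^\top w+g\,y^\top v-\theta(y^\top x)z. \tag{11}$$

Since $B$ is independent of $\mathcal H_i$, the Cauchy–Schwarz inequality gives

$$\mathbb E_0(y^\top f)^2\le c\big[\mathbb E\|By\|^2+2g\|\bar By\|+g^2\big]+\theta^2\sigma^2r_p.$$

By (7) applied to $y$ and Lemma 2(b), the right-hand side is at most

$$c(1-\theta\delta r_p)+\theta^2\sigma^2r_p=c.$$

By (6) and convexity, the bound $cI$ passes to the intermediate and combined errors. This proves the first bound by induction. The second follows from $\mathrm{EMSE}_k=\mathrm{tr}(R_kC_k)$ and $\mathrm{tr}R_k\le\kappa$.

(b), (c) Choose an admissible $\xi\in\mathbb R^J$, with covariance $R$, and orthonormal vectors $u,u_0$ such that

$$Ru=\lambda u,\qquad Ru_0=0,\qquad \mathbb E\{\|\xi\|^2(u^\top\xi)^2\}=\kappa\lambda.$$

For (b), take $J=2$, with $\xi=\pm\sqrt\kappa\,u$ with probability $\lambda/\kappa$ and $\xi=0$ otherwise. For (c), take $J$ large and $\xi$ Gaussian, with a singular covariance of norm $\lambda$ and trace $\kappa-2\lambda$.

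Suppose first that $g\ge1$, so that $\theta>\theta^\star$. Take two singleton clusters with this regressor law and $\rho_{12}=\rho_{21}=1$. The scalar $u^\top(e_1(i)-e_2(i))$ has positive variance at time 1. Its conditional mean at the next instant is its current value times $1-\theta\lambda-2g<-1$. Its second moment is therefore unbounded, and both suprema are infinite.

Now let $g<1$, take $\lambda_0=0$, and fix $p\in(0,1)$. Set

$$y=\sqrt p\,u+\sqrt{1-p}\,u_0,\qquad y'=\bar By/\|\bar By\|.$$

Let $U$ be the rotation of the plane spanned by $u,u_0$ with $U^\top y=y'$. As $\mathbb E\|By\|^2=\alpha_p$ and $\|\bar By\|^2=b_p$, we have $\mathbb E\|By+gy'\|^2=\Gamma(p)$.

Identify $\mathbb R^J$ with a subspace of $\mathbb R^L$, which we call a block. Suppose that $n$ is a unit vector orthogonal to the block and that $n^\top w=0$. Use Lemma 3 to set $v\leftarrow Uw$. Then apply the second instruction in (10), with $x$ distributed as $\xi$ and noise variance $\sigma^2$. If $g=0$, the register $v$ is not needed.

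The components of $w$ outside the block are unchanged, because $h+g=1$. Inside the block, (11) becomes

$$y^\top f=(By+gy')^\top w-\theta(y^\top\xi)z.$$

If the block component of $w$ has zero mean and covariance $cI_J$, the new component along $y$ has zero mean and variance

$$\Gamma(p)\,c+\theta^2\sigma^2\lambda p. \tag{12}$$

We now iterate this operation. Fix integers $m\ge\kappa/\lambda$ and $t\ge1$, and let $L=mJ^t+1$. Reserve one direction for $n$, and start from $w=0$. Split the other directions into blocks, process each block, and retain its direction $y$. The retained directions are orthonormal. The components along them are independent, since they come from disjoint blocks and independent data. Group them into new blocks and repeat.

After $t$ rounds, $m$ directions $y_1,\dots,y_m$ remain. By (12), the variance along each is

$$c_t=\theta^2\sigma^2\lambda p\sum_{j=0}^{t-1}\Gamma(p)^j. \tag{13}$$

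Thus the output node has $\|C_k\|\ge c_t$, up to an arbitrarily small approximation error. For the EMSE, give this node a regressor uniform on $\{\pm\sqrt\kappa\,y_j\}$. This law is admissible, does not affect the program, and yields $\mathrm{EMSE}_k=\kappa c_t$.

As $t\to\infty$, $c_t$ tends to infinity if $\Gamma(p)\ge1$, and to $\theta^2\sigma^2\lambda p/(1-\Gamma(p))$ otherwise. Now let $p\to0$ and use Lemma 2(c). The resulting limit is $\theta\sigma^2/\delta$ if $\delta>0$, and infinity if $\delta\le0$. The reduction to a finite horizon completes the proof. ■

For $\theta^\star<\theta$ with $\theta\eta<1$, (13) also shows that the worst-case error grows at least like a positive power of $L$ along $L=mJ^t+1$.

## IV. Illustrative Examples

Consider first independent Gaussian regressors with $R=I_3$ and $\eta=1$, a unit-variance version of the simulation setting of [3]. Here $\lambda_0=\lambda=1$ and $\kappa=5$, so

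$$\gamma=(|1-2\theta|+\theta)^2+4\theta^2.$$

Theorem 1 gives stability for $\theta<2/5$ on every network, under arbitrary data-independent failures and delays. This is exactly the limit of an isolated filter. For on-off step-sizes in $\{0,\mu\}$ we have $\theta=\mu$, whatever the length of the idle periods.

Next, take $\lambda=1$, $\kappa=12$ and $\eta=6$. The limit for isolated nodes is $2/\kappa\approx0.167$, the mean limit of [3] is $2/13\approx0.154$, and $\theta^\star\approx0.129$. At $\theta=0.12$, the worst-case EMSE is about $5.7\sigma^2$, against $2.6\sigma^2$ without regularization.

Our last example shows that the two classical limits together do not prevent divergence, even with independent regressors and $L=2$.

*Proposition 1: (Divergence with independent regressors)* Let $\theta=1$ and $\eta=\lambda=1/2$. For some $\kappa<2$, there is a standard network with $L=2$ that diverges exponentially in the mean-square sense, although $\theta\kappa<2$ and $\theta(\lambda+2\eta)<2$.

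*Proof:* First take $\kappa=2$. Let $u_1,u_2$ be the canonical basis, and let subscripts denote coordinates. Take $x=\pm\sqrt\kappa\,u_2$ with probability $\lambda/\kappa$, and $x=0$ otherwise. The second instruction in (10), without noise, reads

$$w_1\leftarrow(w_1+v_1)/2,\qquad w_2\leftarrow\chi w_2+v_2/2, \tag{14}$$

where $\chi=1/2-x_2^2$ has zero mean and variance $3/4$.

Use a third register $s$. By Lemma 3, any register can be set to $s_1y$ for any unit vector $y$. By linearity, take $s_1=1$. Set $v\leftarrow u_1$, and repeat the following round $K$ times: set $w\leftarrow u_2$, apply (14) $m$ times, and set $v\leftarrow w$.

Each round multiplies $v_1$ by $1-2^{-m}$ and multiplies $1-\mathbb Ev_2^2$ by $1-(3/4)^m$. With $K=m\lceil(4/3)^m\rceil$, the final values therefore satisfy $w_1\to1$ and $\mathbb Ew_2^2\to1$ as $m\to\infty$.

Now set $v\leftarrow y=(1/2,\sqrt3/2)^\top$, apply (14) once, and set $s\leftarrow u_1y^\top w$. In terms of the value of $w$ before this last application, the new $s_1$ is $\frac12+\frac14w_1+\frac{\sqrt3}2\chi w_2$. Its second moment tends to $9/16+9/16=9/8$.

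For large $m$, the program thus multiplies $s_1$ by an independent factor whose second moment exceeds one. Its second-moment operator has spectral radius greater than one. By continuity, this remains true when the available maps are replaced by true programs and $\kappa$ is slightly decreased.

Identify the last layer of the corresponding network with layer 0. The network then repeats the program with fresh data, so $\Phi$ has spectral radius greater than one. This persists under the small perturbation that makes the network standard. ■

## V. Conclusion

We analyzed multitask diffusion LMS under second- and fourth-moment bounds, with data-independent failures and delays and without small step-size approximations. For dependent regressors with uniformly positive-definite conditional covariances, (1) is the exact worst-case stability limit. For temporally independent regressors, it is the exact limit for a noise-induced error that is bounded uniformly over networks and filter lengths, and (9) gives the worst-case value of that error.

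Some questions remain. We have not determined the divergence threshold for independent regressors at a fixed filter length. It is at least $\theta^\star$, and Proposition 1 shows that it can lie below both classical limits. Our stability theorem also excludes regressors with singular conditional covariances, such as those of long tapped delay lines.
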